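# LOW-RANK MATRIX RECOVERY WITH PARTIAL SUBSPACE PRIORS: ATTAINING THE DEGREES OF FREEDOM FOR EVERY MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $m\times n$ matrix of rank $r$ whose column space contains a known $r_1$-dimensional subspace has $D=nr+(m-r)(r-r_1)$ degrees of freedom (DoF). A recent theorem recovers such a matrix from $D$ linear measurements, provided that its leading columns are nondegenerate. Known methods that recover every matrix use up to about twice as many measurements. We show that adaptive measurements remove this gap. Given any upper bound on the entries, a deterministic algorithm recovers every such matrix from exactly $D$ measurements in polynomially many arithmetic operations. This count is optimal for all dimensions, ranks and priors, and it cannot be reached without adaptivity. When no bound on the entries is known, $D+1$ measurements suffice, and $D+r-r_1$ suffice in polynomial time. We prove that the additional measurement is necessary for complex matrices whenever $r_1<r<\min(m,n)$, and for an infinite family of real sizes. For square matrices without a prior, the count for recovering every bounded matrix falls from the nonadaptive $4nr-4r^2$ to $2nr-r^2$.

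## 1 INTRODUCTION

Low-rank matrix recovery asks for a matrix $\mathbf M$ of rank $r$ given linear measurements

$$y_k=\langle \mathbf A_k,\mathbf M\rangle,\qquad k=1,\dots,K. \tag{1}$$

On the order of $r(m+n)$ random measurements suffice for nuclear-norm minimization (Candès & Plan, 2011). Information about the column space can lower the cost of recovery (Xu et al., 2013; Eftekhari et al., 2018).

Anonymous (2027) considered the case in which an $r_1$-dimensional subspace $\mathcal U_1\subseteq\operatorname{col}(\mathbf M)$ is known. That work computes the DoF,

$$D=nr+(m-r)(r-r_1), \tag{2}$$

and proves in its Theorem 4.2 that a method called DORM recovers $\mathbf M$ almost surely from $D$ measurements. The theorem requires Assumption 4.1 of that work: the first $r-r_1$ columns of $\mathbf M$ must be independent modulo $\mathcal U_1$. A zero first column already violates it. Randomly mixing the columns makes the assumption hold almost surely for each fixed matrix, but every draw still leaves matrices that cannot be recovered.

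Guarantees that cover every matrix have been more expensive. For $n\times n$ matrices without a prior, the standard count is $4nr-4r^2$ (Roth, 1991; Eldar et al., 2012; Forbes & Shpilka, 2012). For measurements fixed in advance, this is optimal over $\mathbb C$ and for infinitely many real sizes (Xu, 2018). Appendix A discusses earlier work further.

This raises the question of whether $D$ measurements can recover every matrix. We answer it by letting each measurement depend on the earlier answers. The contributions are the following.

- **Exactly $D$ measurements, without exceptional matrices.** Given an arbitrary bound on the entries, the deterministic algorithm SWEEP recovers every matrix from $D$ measurements in polynomial time (Theorem 4.1). No scheme uses fewer (Theorem 3.1).
- **At most one more without a bound.** Then $D+1$ measurements suffice, and only the last is adaptive. In polynomial time, $D+r-r_1$ suffice (Theorem 4.2).
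- **Necessity of both resources.** Adaptivity cannot be dropped (Proposition 2.2). Without a bound, the lower bound $D$ improves to the exact value $D+1$ for all nontrivial complex sizes and for an infinite family of real sizes (Theorem 3.2).

Table 1: Measurement counts for $m=n$, $r_1=0$ and $r\le n/2$.

| Result | Measurements | Matrices recovered | Adaptive |
|---|---|---|---|
| DORM (Anonymous, 2027) | $2nr-r^2$ | nondegenerate, almost surely | no |
| Eldar et al. (2012) | $2nr-r^2+1$ | each fixed one, almost surely | no |
| Roth (1991); Forbes & Shpilka (2012) | $4nr-4r^2$ | all | no |
| Theorem 4.1 | $2nr-r^2$ | all, given any bound | yes |
| Theorem 4.2(a) | $2nr-r^2+1$ | all | last one only |

## 2 DEGREES OF FREEDOM AND MEASUREMENT SCHEMES

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and write $\langle\mathbf A,\mathbf M\rangle=\sum_{ij}A_{ij}M_{ij}$. Fix $0\le r_1\le r\le\min(m,n)$ and an $r_1$-dimensional subspace $\mathcal U_1\subseteq\mathbb F^m$. For $\rho>0$, define

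$$\mathcal M=\{\mathbf M\in\mathbb F^{m\times n}:\operatorname{rank}\mathbf M=r,\ \mathcal U_1\subseteq\operatorname{col}(\mathbf M)\},\qquad \mathcal M_\rho=\{\mathbf M\in\mathcal M:\max_{ij}|M_{ij}|\le\rho\}.$$

A *scheme* chooses each $\mathbf A_k$ in (1) as an arbitrary deterministic function of $y_1,\dots,y_{k-1}$. It *recovers* a set $\mathcal S$ if distinct members of $\mathcal S$ produce distinct sequences of answers. Let $K^*(\mathcal S)$ be the least number of measurements with which some scheme recovers $\mathcal S$. Running times count exact real additions, subtractions, multiplications, divisions and comparisons. No floor operation is assumed.

Complete a basis $\mathbf U_1$ of $\mathcal U_1$ to an invertible matrix $[\mathbf U_1,\mathbf U_\perp]$, and write

$$\mathbf M=\mathbf U_1\mathbf R_1+\mathbf U_\perp\mathbf X. \tag{3}$$

The entries of $\mathbf R_1$ and $\mathbf X$ are known linear functions of $\mathbf M$. The matrix $\mathbf X$ has size $a\times b$ and rank $q$, where

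$$a=m-r_1,\qquad b=n,\qquad q=r-r_1,\qquad D=nr_1+q(a+b-q). \tag{4}$$

Two elementary facts set the benchmark. The DoF remains a lower bound under adaptivity, and fixed measurements cannot attain it.

**Proposition 2.1** (DoF lower bound)**.** *For every $\rho>0$, we have $K^*(\mathcal M)\ge K^*(\mathcal M_\rho)\ge D$.*

**Proposition 2.2** (Adaptivity is necessary)**.** *If $r_1<r<\min(m,n)$, then no $D$ measurements fixed in advance recover $\mathcal M_\rho$.*

All proofs are in Appendix B.

## 3 MEASUREMENT LIMITS UNDER COLUMN-SUBSPACE PRIOR INFORMATION

This section gives the number of measurements needed to recover every matrix, first with a known bound on the entries and then without one.

### 3.1 Measurement limit with a known bound

**Theorem 3.1.** *For $\mathbb F\in\{\mathbb R,\mathbb C\}$, all $0\le r_1\le r\le\min(m,n)$ and every $\rho>0$,*

$$K^*(\mathcal M_\rho)=nr+(m-r)(r-r_1).$$

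**Remark 3.1.** The bound $\rho$ may be arbitrarily loose. No incoherence, genericity, or lower bound on a singular value is required, and the entries may be arbitrary real or complex numbers.

### 3.2 Measurement limit without a known bound

Since the count in Theorem 3.1 does not depend on $\rho$, one might expect it to hold for the whole of $\mathcal M$. In general it does not.

**Theorem 3.2.** *Let $r_1<r<\min(m,n)$.*

*(a) Over $\mathbb C$, $K^*(\mathcal M)=D+1$. The lower bound holds even if each measurement may be an arbitrary polynomial in the entries of $\mathbf M$.*

*(b) Over $\mathbb R$, $K^*(\mathcal M)\in\{D,D+1\}$. It equals $D+1$ when $(m,r,r_1)=(2,1,0)$, for every $n\ge2$.*

The obstruction in (a) is geometric. A smooth variety that can be recovered from as many measurements as its dimension must have a torsion Picard group. The Grassmannian of possible column spaces gives $\mathcal M$ the Picard group $\mathbb Z$.

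## 4 MATRIX RECOVERY ALGORITHMS ATTAINING THE DEGREES OF FREEDOM

We first measure the $nr_1$ entries of $\mathbf R_1$. By (4), it remains to recover $\mathbf X$ from $q(a+b-q)$ measurements. In this section $\mathbf X$ is any $a\times b$ matrix of rank at most $q\le\min(a,b)$. A bound on the entries of $\mathbf M$ gives a computable bound on those of $\mathbf X$, which we again call $\rho$.

Index rows and columns from zero. *Antidiagonal $t$* consists of the positions with $i+j=t$. For $0\le t\le a+b-2$ its length is

$$L_t=\min(t+1,\ a,\ b,\ a+b-1-t).$$

Call $\mathbf X$ *$t$-clear* if $X_{ij}=0$ whenever $i+j<t$.

### 4.1 Recovery and elimination of one antidiagonal

Suppose that $\mathbf X$ is $t$-clear, and let $\mathbf z=(z_1,\dots,z_L)$ list antidiagonal $t$, where $L=L_t$. Call its nonzero entries *pivots*. Let $s$ be their number, and let $I$ and $J$ be their sets of rows and columns.

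**Lemma 4.1** (Elimination)**.** *The submatrix $\mathbf X_{I,J}$ is invertible, so $s\le q$. The Schur complement*

$$\mathbf X'=\mathbf X_{I^c,J^c}-\mathbf T\mathbf X_{I,J^c},\qquad \mathbf T=\mathbf X_{I^c,J}\mathbf X_{I,J}^{-1}, \tag{5}$$

*has rank at most $q-s$. With its rows and columns renumbered in order from zero, it is $(t+1-s)$-clear.*

Once the pivot columns $\mathbf C=\mathbf X_{:,J}$ are known, so is $\mathbf T$. Each linear measurement of $\mathbf X'$ is then one linear measurement of $\mathbf X$, even though the pivot rows have not been read. Equation (5) also gives a computable bound $\rho'$ on the entries of $\mathbf X'$.

Following Roth (1991) and Forbes & Shpilka (2012), we measure the moments

$$\mu_k=\sum_{i=1}^L i^kz_i,\qquad 0\le k<\min(q,L). \tag{6}$$

Square Vandermonde matrices with distinct nodes are invertible, and $\mathbf z$ has at most $q$ nonzero entries. Hence $\boldsymbol\mu=\mathbf 0$ if and only if $\mathbf z=\mathbf 0$. If $L\le q$, the moments determine $\mathbf z$. Otherwise they leave up to $\binom Lq$ candidates. The decomposition of Frank & Tardos (1987) lets us handle these without listing them.

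**Lemma 4.2** (Exact rounding)**.** *Let $\mathbf z\ne\mathbf 0$ have at most $q<L$ nonzero entries. From $\boldsymbol\mu$ alone one can compute, in $\operatorname{poly}(L)$ operations, a number $\delta>0$ with the following properties.*

*(a) Every nonzero entry of $\mathbf z$ has modulus at least $\delta$.*

*(b) Given any number within $\delta$ of $z_i$, one can compute $z_i$ exactly in $\operatorname{poly}(L)$ operations.*

### 4.2 Matrix recovery with a known bound

A measurement spent only on choosing among finitely many candidates would exceed the budget. We therefore make the same measurement supply an equation for the last column. Set

$$\varepsilon=\frac{\delta}{2(\rho+\delta)},\qquad \mathbf w=(1,\varepsilon,\dots,\varepsilon^{a-1})^T,\qquad g=\mathbf w^T\mathbf X_{:,b-1},$$

and take the *packed measurement*

$$p=\sum_{i=1}^L\varepsilon^iz_i+\varepsilon^{L+1}g. \tag{7}$$

**Lemma 4.3** (Decoding the packed measurement)**.** *Under the hypotheses of Lemma 4.2, both $\mathbf z$ and $g$ can be computed exactly from $\boldsymbol\mu$ and $p$ in polynomial time. Moreover, $\mathbf w^T\mathbf C\ne\mathbf 0$.*

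The value $g$ always replaces one later measurement. If the last column is a pivot column, $g$ determines its bottom entry from its other entries. If it is not, (5) gives

$$g=\mathbf h^T\mathbf X_{I,b-1}+\mathbf w_{I^c}^T\mathbf x',\qquad \mathbf h^T=\mathbf w^T\mathbf C\,\mathbf X_{I,J}^{-1}\ne\mathbf 0, \tag{8}$$

where $\mathbf x'$ is the last column of $\mathbf X'$. After $\mathbf X'$ has been recovered, (8) is a nontrivial equation for the pivot rows. For this reason Algorithm 1 reads the pivot columns before its recursive call and the pivot rows after it.

**Algorithm 1** SWEEP$(\mathbf X,q,t,\rho)$

**Input:** measurement access to a $t$-clear $a\times b$ matrix $\mathbf X$ of rank at most $q\le\min(a,b)$, with entries bounded by $\rho$

1. If $q=0$ or $t>a+b-2$, return $\mathbf 0$.
2. Measure the moments (6). If all vanish, return SWEEP$(\mathbf X,q,t+1,\rho)$.
3. If $L_t\le q$, solve (6) for $\mathbf z$. Otherwise measure (7) and decode $\mathbf z$ and $g$. Read off $I$, $J$ and $s$.
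4. Measure the entries of $\mathbf X_{:,J}$ with $i+j>t$. If (7) was used and $b-1\in J$, skip $X_{a-1,b-1}$ and compute it from $g$.
5. Recover $\mathbf X'$ by SWEEP$(\mathbf X',q-s,t+1-s,\rho')$.
6. Measure the entries of $\mathbf X_{I,J^c}$ with $i+j>t$. If (7) was used and $b-1\notin J$, skip one entry $X_{i,b-1}$ with $h_i\ne0$ and compute it from (8).
7. Set $\mathbf X_{I^c,J^c}=\mathbf X'+\mathbf T\mathbf X_{I,J^c}$.

**Output:** $\mathbf X$

**Theorem 4.1** (Exact recovery of every bounded matrix at the DoF)**.** *Measuring $\mathbf R_1$ and running SWEEP from $t=0$ recovers every $\mathbf M\in\mathcal M_\rho$ from exactly*

$$K=nr+(m-r)(r-r_1)$$

*linear measurements. The procedure is deterministic. Its number of operations is bounded by a polynomial in $m+n$ that does not depend on $r$, $r_1$, $\rho$ or $\mathbf M$.*

**Remark 4.1.** The proof uses only $\operatorname{rank}\mathbf X\le q$. The guarantee therefore extends to all bounded matrices with $\dim(\mathcal U_1+\operatorname{col}(\mathbf M))\le r$.

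### 4.3 Matrix recovery without a known bound

The bound $\rho$ is used only in (7). Without it, one can take further moments until the pivots are located. Alternatively, one can measure (6) on all antidiagonals at once and resolve all ambiguity with a single final measurement.

**Theorem 4.2** (Exact recovery of every matrix)**.**

*(a) The set $\mathcal M$ is recovered by $D$ explicit fixed measurements followed by one adaptive measurement.*

*(b) A deterministic polynomial-time algorithm recovers every $\mathbf M\in\mathcal M$ from at most $D+r-r_1$ measurements.*

We do not claim that the scheme in (a) runs in polynomial time.

## 5 AN EXAMPLE

Let $m=n=3$, $r=1$, $r_1=0$ and $\rho=10$, so that $D=5$. Recovering every such matrix with fixed measurements requires eight of them (Xu, 2018, Theorem 3.1). Consider

$$\mathbf M=\begin{pmatrix}0&0&0\\0&2&4\\0&3&6\end{pmatrix},$$

which violates the assumption of DORM.

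The first three antidiagonal sums are $0$, $0$ and $2$. Hence exactly one entry of antidiagonal $2$ equals $2$, and the others vanish. The choice $\varepsilon=10^{-2}$ is small enough here, and the fourth measurement returns $p=0.000200000406$. This gives $\mathbf z=(0,2,0)$ and $g=0.0406$.

The fifth measurement reads $M_{21}=3$. The last column must be $\theta(0,2,3)^T$ for some $\theta$, and $g=0.0203\,\theta$ gives $\theta=2$.

## 6 CONCLUSION

With adaptive measurements and any known bound on the entries, the DoF is exactly the number of measurements needed to recover every matrix with a column-subspace prior. It is attained deterministically in polynomial time. Without a bound, the exact complex count is $D+1$.

Two questions remain open in the unbounded case. For most real sizes we determine the count only to within one, and we do not know whether $D+1$ is attainable in polynomial time for all ranks. All results concern exact measurements, and we prove no stability under noise.

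## REFERENCES

Anonymous. Low-rank matrix recovery with partial subspace priors: Degrees of freedom and recovery guarantees. Submitted to ICLR, 2027.

M. Bebendorf. Approximation of boundary element matrices. *Numerische Mathematik*, 86, 2000.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

A. Eftekhari, D. Yang, and M. B. Wakin. Weighted matrix completion and recovery with prior subspace information. *IEEE Transactions on Information Theory*, 64(6), 2018.

Y. C. Eldar, D. Needell, and Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Applied and Computational Harmonic Analysis*, 33(2), 2012.

M. A. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In *STOC*, 2012. arXiv:1111.0663.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1), 1987.

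R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *NeurIPS*, 2013.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 1982.

E. Romanov and M. Gavish. Near-optimal matrix recovery from random linear measurements. *PNAS*, 115(28), 2018.

R. M. Roth. Maximum-rank array codes and their application to crisscross error correction. *IEEE Transactions on Information Theory*, 37(2), 1991.

X. Wu, J.-F. Cai, Z. Xu, and Z. Yang. Rank-optimal sample complexity of Riemannian Gauss–Newton for low-rank matrix recovery. arXiv:2611.01542, 2026.

M. Xu, R. Jin, and Z.-H. Zhou. Speedup matrix completion with side information: Application to multi-label learning. In *NeurIPS*, 2013.

Z. Xu. The minimal measurement number for low-rank matrix recovery. *Applied and Computational Harmonic Analysis*, 44(2), 2018. arXiv:1505.07204.

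## A RELATED WORK

The prior model, the decomposition (3) and the formula (2) are from Anonymous (2027). DORM uses neither adaptivity nor a bound on the entries. Proposition 2.2 and Theorem 3.2 explain why both appear once $D$ measurements must recover every matrix.

For $n\times n$ matrices without a prior, Eldar et al. (2012) showed that $4nr-4r^2$ Gaussian measurements determine all matrices of rank at most $r\le n/2$, and that $2nr-r^2+1$ determine any fixed one almost surely. Xu (2018) proved that the first count is optimal among fixed measurements over $\mathbb C$, and over $\mathbb R$ when $n=2^k+r$ or $n=2r+1$. He also found eleven real measurements that suffice for $(n,r)=(4,1)$. SWEEP uses seven in that case.

Among efficient methods for Gaussian measurements, Romanov & Gavish (2018) observed recovery near the DoF numerically. Wu et al. (2026) prove quadratic convergence from $O(r(m+n)\kappa^2)$ measurements, where $\kappa$ is the condition number.

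The closest techniques are those of Roth (1991) and Forbes & Shpilka (2012). The sparsity of the first nonzero antidiagonal and the use of Vandermonde checks on antidiagonals come from their work. Forbes and Shpilka decode fixed measurements by row reduction and sparse recovery. Reading pivot rows and columns is also the basis of adaptive cross approximation (Bebendorf, 2000). Krishnamurthy & Singh (2013) learn the column space by adaptive random sampling under an incoherence assumption.

The new ingredients here are the exact budget identity (12), the reuse of the measurement that locates the pivots, and the lower bounds of Theorem 3.2. Theorem 4.2(a) is a short application of the standard finiteness argument behind Noether normalization.

## B PROOFS OF MAIN RESULTS

### B.1 Proof of Proposition 2.1

We first record a *dimension principle*: fewer than $k$ adaptively chosen $\mathbb F$-analytic functions cannot recover a nonempty $k$-dimensional $\mathbb F$-analytic manifold.

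If the differential of the first function vanishes identically, the function is constant on a connected component. Otherwise, near a point with nonzero differential, its level set is a manifold of dimension $k-1$. In either case some answer leaves a manifold of dimension at least $k-1$. After fewer than $k$ steps, infinitely many points remain.

Now consider

$$(\mathbf G,\mathbf S)\longmapsto[\mathbf U_1,\mathbf U_\perp]\begin{pmatrix}\mathbf I_{r_1}&\mathbf 0\\\mathbf 0&\mathbf I_q\\\mathbf 0&\mathbf G\end{pmatrix}\mathbf S,$$

where $\mathbf G\in\mathbb F^{(m-r)\times q}$ and $\mathbf S\in\mathbb F^{r\times n}$ has full row rank. This polynomial map is injective and sends a nonempty open subset of $\mathbb F^D$ into $\mathcal M_\rho$. The dimension principle applies. □

### B.2 Proof of Proposition 2.2

Let $k=\min(2q,a,b)$. In the coordinates (3), consider the pairs $(\boldsymbol\Delta_1,\boldsymbol\Delta)$ with $\boldsymbol\Delta_1$ arbitrary and $\boldsymbol\Delta$ supported on the first $k$ rows if $a\le b$, or on the first $k$ columns otherwise. They form a linear space of dimension $nr_1+k\max(a,b)$. This exceeds $D$, since both $2q\max(a,b)$ and $ab$ exceed $q(a+b-q)$. Hence any $D$ fixed measurements annihilate a nonzero such pair.

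Choose bases in which $\boldsymbol\Delta=\operatorname{diag}(\mathbf I_\ell,\mathbf 0)$, where $\ell\le2q$. Put

$$\mathbf X=\begin{cases}\operatorname{diag}(\mathbf I_q,\mathbf 0),&\ell\le q,\\ \operatorname{diag}(-\mathbf I_{\ell-q},\mathbf I_{2q-\ell},\mathbf 0),&\ell>q.\end{cases}$$

Both $\mathbf X$ and $\mathbf X+\boldsymbol\Delta$ have rank $q$. For generic $\mathbf R_1$, the pairs $(\mathbf R_1,\mathbf X)$ and $(\mathbf R_1+\boldsymbol\Delta_1,\mathbf X+\boldsymbol\Delta)$ define distinct members of $\mathcal M$ with equal measurements. A common rescaling puts both in $\mathcal M_\rho$. □

### B.3 Proof of Lemma 4.1

List the pivots as $(i_l,j_l)$ with $i_1<\dots<i_s$ and $j_l=t-i_l$. If $l<l'$, then $i_l+j_{l'}<t$. In this ordering, $\mathbf X_{I,J}$ is therefore lower triangular with nonzero diagonal. Thus $s\le q$ and $\operatorname{rank}\mathbf X'=\operatorname{rank}\mathbf X-s$.

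Let $i\notin I$ and $j\notin J$. Suppose first that $i+j\le t$. Then $X_{ij}=0$. The correction to this entry in (5) is a sum of terms

$$X_{i,j_l}\,(\mathbf X_{I,J}^{-1})_{ll'}\,X_{i_{l'},j}.$$

A nonzero term requires $i>i_l$, $l\ge l'$ and $j>j_{l'}$. These give $i+j>i_l+j_{l'}\ge t$, a contradiction. So the corresponding entry of $\mathbf X'$ vanishes.

Suppose next that $i+j>t$. Renumbering lowers $i+j$ by

$$\sum_{l=1}^s\big(\mathbf 1[i_l<i]+\mathbf 1[j_l<j]\big).$$

A summand equals $2$ only when $t-j<i_l<i$, which holds for at most $i+j-t-1$ values of $l$. The new index sum is thus at least

$$i+j-s-(i+j-t-1)=t+1-s.$$

Hence $\mathbf X'$ is $(t+1-s)$-clear. □

### B.4 Proof of Lemma 4.2

We use the following result of Lenstra et al. (1982, Proposition 1.39). Given $\boldsymbol\alpha\in\mathbb Q^N$ and a rational $\tau\in(0,1)$, a deterministic polynomial-time algorithm finds $\mathbf v\in\mathbb Z^N$ and an integer $Q$ with

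$$1\le Q\le2^{N(N+1)/4}\tau^{-N},\qquad \|Q\boldsymbol\alpha-\mathbf v\|_\infty\le\tau.$$

*Step 1: Integer representation.* Choose a set $S\subseteq\{1,\dots,L\}$ of size $q$ containing the support of $\mathbf z$. For $i\in S$, Lagrange interpolation gives

$$z_i=\sum_{k=0}^{q-1}\beta_{ik}\mu_k,\qquad\text{where}\qquad\sum_{k=0}^{q-1}\beta_{ik}x^k=\prod_{j\in S\setminus\{i\}}\frac{x-j}{i-j}.$$

The denominator divides $(i-1)!\,(L-i)!$, and hence divides $L!$. The coefficients of the numerator have absolute sum at most $(L+1)^{q-1}$. Put

$$N=2q,\qquad\boldsymbol\eta=(\operatorname{Re}\boldsymbol\mu,\operatorname{Im}\boldsymbol\mu)\in\mathbb R^N,\qquad H=L!\,(L+1)^{q-1}.$$

For every $i$, both $L!\operatorname{Re}z_i$ and $L!\operatorname{Im}z_i$ then have the form

$$\mathbf c^T\boldsymbol\eta,\qquad\mathbf c\in\mathbb Z^N,\quad\|\mathbf c\|_1\le H. \tag{9}$$

The algorithm does not need to know $S$ or $\mathbf c$.

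*Step 2: The Frank–Tardos decomposition.* Set $B=2^{N^2}(8H)^N$ and $\boldsymbol\eta_1=\boldsymbol\eta\ne\mathbf 0$. While $\boldsymbol\eta_j\ne\mathbf 0$, use bisection to approximate $\boldsymbol\eta_j/\|\boldsymbol\eta_j\|_\infty$ by a rational vector, with error at most $1/(8HB)$ in each coordinate. The cited algorithm, with $\tau=1/(8H)$, then gives $1\le Q_j\le B$ and $\mathbf v_j\in\mathbb Z^N$ such that

$$\left\|Q_j\frac{\boldsymbol\eta_j}{\|\boldsymbol\eta_j\|_\infty}-\mathbf v_j\right\|_\infty\le\frac1{4H}.$$

Put $\lambda_j=\|\boldsymbol\eta_j\|_\infty/Q_j$ and $\boldsymbol\eta_{j+1}=\boldsymbol\eta_j-\lambda_j\mathbf v_j$. Then

$$\|\boldsymbol\eta_{j+1}\|_\infty\le\frac{\lambda_j}{4H}, \tag{10}$$

so the $\lambda_j$ decrease.

At a coordinate where $\boldsymbol\eta_j$ is zero or has maximal modulus, $Q_j\boldsymbol\eta_j/\|\boldsymbol\eta_j\|_\infty$ is an integer, and so it agrees with $\mathbf v_j$. The support of $\boldsymbol\eta_j$ therefore shrinks strictly. The process stops after some $e\le N$ steps, with $\boldsymbol\eta=\sum_{j\le e}\lambda_j\mathbf v_j$. Define

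$$\delta=\frac{\lambda_e}{8\,L!}.$$

*Step 3: Rounding.* A number of the form (9) equals $\sum_j\lambda_jd_j$, where the $d_j=\mathbf c^T\mathbf v_j$ are integers with $|d_j|\le HB$. By (10),

$$\Big|\sum_{k>j}\lambda_kd_k\Big|=|\mathbf c^T\boldsymbol\eta_{j+1}|\le\frac{\lambda_j}4.$$

If the number is nonzero, its first nonzero digit $d_j$ shows that its modulus is at least $3\lambda_e/4$. This proves (a).

Suppose that $|\xi-\mathbf c^T\boldsymbol\eta|\le\lambda_e/8$ and that $d_1,\dots,d_{j-1}$ are known. Then $(\xi-\sum_{k<j}\lambda_kd_k)/\lambda_j$ is within $3/8$ of $d_j$, so bisection finds $d_j$ with $O(\log(HB))$ comparisons. All digits, and hence the number itself, are obtained exactly. Applying this to the real and imaginary parts of $L!\,z_i$ proves (b). Since $\log(HB)=\operatorname{poly}(L)$, all steps take $\operatorname{poly}(L)$ operations. □

### B.5 Proof of Lemma 4.3

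The number $p$ is a polynomial in $\varepsilon$ whose coefficients are entries of $\mathbf X$, and

$$\frac{\rho\varepsilon}{1-\varepsilon}=\frac{\rho\delta}{2\rho+\delta}<\frac\delta2.$$

If $z_1,\dots,z_{i-1}$ are known, then $\varepsilon^{-i}\big(p-\sum_{k<i}\varepsilon^kz_k\big)$ is within $\delta/2$ of $z_i$. Lemma 4.2(b) gives $z_i$ exactly. After $L$ steps, (7) gives $g$.

A pivot column with its pivot in row $i$ vanishes above row $i$. By Lemma 4.2(a), its inner product with $\mathbf w$ has modulus at least $\varepsilon^i(\delta-\delta/2)>0$. □

### B.6 Proofs of Theorems 4.1 and 3.1

*Step 1: Correctness.* Each recursive call lowers $a+b-t$, so the algorithm terminates. By Lemma 4.1, each call satisfies the input conditions. In line 1, those conditions force $\mathbf X=\mathbf 0$. After line 3, all entries with $i+j\le t$ are known.

Suppose that (7) is used. Then $L_t>q\ge1$, so $t<a+b-2$. There are two cases.

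- If $b-1\in J$, the position $(a-1,b-1)$ is among those listed in line 4. Its coefficient in $g$ is $\varepsilon^{a-1}\ne0$, so its entry can be computed instead of measured.
- If $b-1\notin J$, every position $(i,b-1)$ with $i\in I$ is among those listed in line 6. By Lemma 4.3 we have $\mathbf h\ne\mathbf 0$, and $\mathbf x'$ is known after line 5. Thus (8) supplies the skipped entry.

In both cases exactly one measurement is saved, which offsets (7). Line 7 recovers the remaining entries by (5).

*Step 2: The measurement count.* Define

$$\Phi(a,b,q,t)=\sum_{k=t}^{a+b-2}\min(q,L_k)=\sum_{u=1}^q\#\{k:\max(t,u-1)\le k\le a+b-1-u\}. \tag{11}$$

The second equality uses $q\le\min(a,b)$. We show by induction that SWEEP uses exactly $\Phi(a,b,q,t)$ measurements.

In line 1 both quantities vanish. Line 2 costs $\min(q,L_t)=\Phi(a,b,q,t)-\Phi(a,b,q,t+1)$, which settles the case $\mathbf z=\mathbf 0$.

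Suppose there are $s\ge1$ pivots. By Step 1, lines 3, 4 and 6 together cost the number of positions listed in lines 4 and 6. This number is

$$\sum_{l=1}^s(a-1-i_l)+\sum_{l=1}^s(b-1-j_l)-\binom s2=s(a+b-2-t)-\binom s2.$$

It therefore suffices to prove

$$\Phi(a,b,q,t+1)=s(a+b-2-t)-\binom s2+\Phi(a-s,\,b-s,\,q-s,\,t+1-s). \tag{12}$$

Expand the left side by (11). Since $s\le L_t\le\min(t+1,a+b-1-t)$, a term with $u\le s$ equals $a+b-1-t-u$. These terms sum to $s(a+b-2-t)-\binom s2$.

For $u>s$, substitute $u=u'+s$ and $k=k'+s$. The conditions become

$$1\le u'\le q-s,\qquad \max(t+1-s,\,u'-1)\le k'\le(a-s)+(b-s)-1-u'.$$

These define the last term of (12), which proves the identity. Finally,

$$\Phi(a,b,q,0)=\sum_{u=1}^q(a+b+1-2u)=q(a+b-q).$$

Adding the $nr_1$ measurements of $\mathbf R_1$ gives $D$.

*Step 3: Running time.* There are at most $a+b$ calls. Each performs linear algebra of polynomial size and applies Lemmas 4.2 and 4.3 at most once. A measurement in an inner call is converted into a matrix $\mathbf A_k$ by composing it with at most $q$ known linear maps (5) and with (3). The total cost is polynomial in $m+n$.

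This proves Theorem 4.1. Together with Proposition 2.1, it proves Theorem 3.1. □

### B.7 Proof of Theorem 4.2

(a) Measure $\mathbf R_1$ and the moments (6) of every antidiagonal of $\mathbf X$. These are $nr_1+\Phi(a,b,q,0)=D$ fixed measurements. No nonzero complex matrix of rank at most $q$ has all these moments zero, because its first nonzero antidiagonal has at most $q$ nonzero entries.

The complex matrices of rank at most $q$ with the observed moments form an affine algebraic set. If this set were infinite, it would be unbounded. Normalizing an unbounded sequence in it and passing to a limit would give a nonzero matrix of rank at most $q$ with zero moments. Hence only finitely many candidates remain.

Since $\mathbb F$ is infinite, some linear functional takes distinct values on the candidates defined over $\mathbb F$. Use it as the last measurement.

(b) Run SWEEP without (7) and without skipping entries. When $L_t>q$ and $\mathbf z\ne\mathbf 0$, find $\mathbf z$ as follows. For $j=1,2,\dots$, measure the next moment $\mu_{q+j-1}$, and test whether a vector with at most $j$ nonzero entries matches all $q+j$ moments.

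For $j\le q$ this test takes polynomial time. Prony's method reconstructs a vector with at most $j$ nonzero entries from its first $2j$ moments (see Forbes & Shpilka, 2012, Section 7.1), and its output can be checked against all the moments.

An accepted vector differs from $\mathbf z$ in at most $q+j$ positions and has the same $q+j$ moments, so it equals $\mathbf z$. The test succeeds at $j=s\le q$. Each elimination thus costs $s$ measurements beyond the count in (12), and the values of $s$ sum to at most $r-r_1$. □

### B.8 Proof of Theorem 3.2(a)

The upper bound is Theorem 4.2(a). For the lower bound, allow measurements to be arbitrary regular functions on a complex variety. We use standard facts on divisors and generic smoothness (Hartshorne, 1977, II.6 and III.10).

**Lemma B.1.** *A set containing two disjoint irreducible locally closed subvarieties of dimension $k$ cannot be recovered from $k$ measurements.*

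*Proof.* The case $k=0$ is clear. For $k\ge1$, the dimension principle, applied to the smooth loci, shows that the first measurement must be nonconstant on both subvarieties. Both images are then cofinite in $\mathbb C$. A common value leaves two disjoint irreducible subvarieties of dimension $k-1$, and induction applies. □

**Lemma B.2.** *If a smooth irreducible quasi-projective complex variety $Z$ of dimension $k$ is recovered from $k$ measurements, then $\operatorname{Pic}(Z)$ is a torsion group.*

*Proof.* We use induction on $k$, the case of a point being trivial. By the dimension principle, the first measurement $f:Z\to\mathbb C$ is nonconstant. Each nonempty fiber has pure dimension $k-1$ and is recovered from $k-1$ measurements. It is irreducible by Lemma B.1, since two components become disjoint once their intersection is removed.

For all but finitely many $c$, the fiber $Z_c$ is nonempty and smooth. By induction, its Picard group is then torsion.

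Let $\mathcal L$ be a line bundle on $Z$. Choose a countable algebraically closed field $k_0\subset\mathbb C$ over which $Z$, $f$ and $\mathcal L$ are defined. Let $Y$ be the generic fiber of the model of $f$ over $k_0$, so that $Y$ is a variety over $k_0(x)$. Choose $c$ transcendental over $k_0$ and outside the finite exceptional set. Then $Z_c$ is the base change of $Y$ along the embedding $k_0(x)\to\mathbb C$ with $x\mapsto c$.

Some power $\mathcal L^N$, with $N\ge1$, is trivial on $Z_c$. A trivialization and its inverse are defined over a finitely generated $k_0(x)$-subalgebra of $\mathbb C$. Reducing modulo a maximal ideal gives a trivialization over a finite extension of $k_0(x)$, say of degree $e$. Taking norms shows that $\mathcal L^{Ne}$ is trivial on $Y$.

This trivialization extends over the complement of finitely many fibers of $f$. Since the fibers are irreducible,

$$\mathcal L^{Ne}\cong\mathcal O_Z\Big(\sum_i\alpha_iF_i\Big),$$

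where each $F_i$ is a whole fiber $f^{-1}(c_i)$ with its reduced structure. The principal divisor of $f-c_i$ is a positive multiple of $F_i$. Each $F_i$ therefore has torsion class, and so does $\mathcal L$. □

To finish, let $G$ be the variety of $r$-dimensional subspaces containing $\mathcal U_1$. It is the Grassmannian $\operatorname{Gr}(q,m-r_1)$ with $0<q<m-r_1$, so $\operatorname{Pic}(G)=\mathbb Z$. The variety

$$E=\{(\mathcal U,\mathbf M):\mathcal U\in G,\ \operatorname{col}(\mathbf M)\subseteq\mathcal U\}$$

is a vector bundle of rank $nr$ over $G$. It is smooth and irreducible of dimension $D$, and $\operatorname{Pic}(E)=\mathbb Z$.

The locus where $\operatorname{rank}\mathbf M<r$ has codimension $n-r+1\ge2$. Its complement $Z$ therefore also has Picard group $\mathbb Z$. The projection $Z\to\mathcal M$ is a bijective morphism, so a scheme recovering $\mathcal M$ from $D$ polynomial measurements would recover $Z$. This contradicts Lemma B.2. □

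### B.9 Proof of Theorem 3.2(b)

The first claim follows from Proposition 2.1 and Theorem 4.2(a).

For the second, suppose that a scheme recovers all real rank-one $2\times n$ matrices from $D=n+1$ measurements. No such matrix $\mathbf M$ gives only zero answers, since $2\mathbf M$ would then give the same answers. So the scheme also recovers

$$V=\bigcup_{u\in\mathbb{RP}^1}V_u,\qquad V_u=\{\mathbf M:\operatorname{col}(\mathbf M)\subseteq u\}\cong\mathbb R^n.$$

Distinct spaces $V_u$ meet only in $\mathbf 0$. We use the following observation.

(∗) *If $j$ measurements remain and the matrices of $V$ consistent with the answers include a $j$-dimensional affine space $W$, then no matrix outside $W$ is consistent.*

Indeed, by the dimension principle the next measurement is nonconstant on $W$. Every answer therefore leaves an affine subspace of $W$ of dimension $j-1$. By induction, every continuation of the answers is produced by a point of $W$, so a consistent matrix outside $W$ could not be distinguished.

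Answer $1$ to each measurement for as long as the measurements remain linearly independent on every $V_u$. Suppose that independence first fails at measurement $k\le n$. Before this measurement is answered, each $V_u$ contains a consistent affine space $W_u$ of dimension $n+1-k\ge1$. Call $u$ *bad* if measurement $k$ is constant on $W_u$, and let $\varphi(u)$ be its value there. Some $u$ is bad. For any bad $u$, (∗) shows that the answer $\varphi(u)$ leaves only $W_u$.

If some $u'$ is not bad, that answer also leaves an affine subspace of $V_{u'}$ of dimension $n-k$. This subspace contains a nonzero matrix, because either $k=1<n$ or the first answer was $1$. Such a matrix lies outside $V_u$, a contradiction.

If every $u$ is bad, then $\varphi$ is a continuous real function on the circle $\mathbb{RP}^1$. It takes the same value at two distinct points, which again contradicts (∗).

Hence the first $n$ measurements are independent on every $V_u$, and each $V_u$ contains exactly one consistent matrix $\mathbf M(u)\ne\mathbf 0$. The map $u\mapsto\mathbf M(u)$ is continuous and injective. The last measurement would therefore give a continuous injection of a circle into $\mathbb R$, which is impossible. □
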